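\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Routing Hybrid Vehicles with Charge-dependent Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study shortest paths for a vehicle whose consumption depends on the current charge of its battery. Each road carries a finite union of rational polytopes relating the charge before it, the charge after it, and a fixed number of nonnegative costs. Surplus charge may be discarded, and no condition is placed on cycles. In time polynomial in the input size and $1/\varepsilon$, we either find a path within a factor $1+\varepsilon$ of given cost budgets or show that the budgets cannot be met. The battery bounds hold exactly. The path may be exponentially long and is returned as a short list of edges and repeated cycles. For a single cost and conservative consumption this gives an FPTAS. In contrast, an exactly optimal path in a graph with $n$ nodes may need $n^{\Omega(\log n)}$ different cycles, and rounding the charge to a uniform grid given in binary makes even feasibility coNP-hard.
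\end{abstract}

\section{Introduction}

A battery does not behave in the same way at all states of charge. Its losses depend on its voltage, a nearly full battery accepts little recuperated energy, and a nearly empty one cannot deliver full power. For a hybrid vehicle, the exchange rate between fuel and electric energy therefore changes during the trip. Can a nearly optimal route still be found efficiently? What if it pays to drive in circles, and the best circle depends on the charge? Can travel time be limited as well?

Schwan and Strehler~\cite{SS} formulated the routing of hybrid vehicles as a constrained shortest path problem with convertible resources. They note that consumption depends on the charge in their application, but they analyse a simplified model in which it does not. Even there, an optimal path may contain very many cycles, and their approximation scheme needs a condition that excludes them.

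In this paper, we treat the charge-dependent problem without any such condition. We assume that there is one battery, that the data are piecewise linear, and that surplus charge may be discarded. The last assumption loses nothing whenever additional charge does no harm. For any fixed number of cost criteria, we find in fully polynomial time a path that exceeds given budgets by a factor of at most $1+\varepsilon$, provided that the budgets can be met (Theorem~\ref{thm:main}). The battery bounds are never relaxed. For fuel alone and conservative consumption, this yields a fully polynomial-time approximation scheme (FPTAS).

The idea is to regard the cheap cycles through a node as a virtual charging station, whose price depends on the charge. Although there are exponentially many cycles, polynomially many price ranges describe them well enough. Once charge can be bought continuously at these prices, some nearly optimal path has only polynomially many edges and stops. The main obstacle is that a path may come extremely close to a charge at which a cycle starts or ceases to gain energy. We show that such charges can be avoided at a small cost.

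We also explain why two more obvious approaches fail. An exactly optimal path cannot always be described by polynomially many cycles, and connectivity in an implicitly given battery expanded network is coNP-hard.

\section{Related Work}

Approximation schemes for constrained shortest paths go back to Warburton~\cite{War} and Hassin~\cite{Has}. The formulation with several budgets is the gap problem of Papadimitriou and Yannakakis~\cite{PY}. Their rounding arguments charge an error to every edge and need paths of polynomial length. Besides~\cite{SS}, the closest work is that of Merting, Schwan and Strehler~\cite{MSS,SMS}. They add charging stations, classify the cycles that occur, and obtain approximation schemes under assumptions on the cycles or the charging functions.

If every edge changes the charge by a constant and the battery saturates, feasibility can be decided in polynomial time even with energy-gaining cycles~\cite{HMR,DKTZ,DKTTZ25}. Dorfman et al.~\cite{DKTTZ24} also minimize the money spent at stations with linear prices. They suggest approximation algorithms for tolls or time limits as further work, and Theorem~\ref{thm:main} covers the budget versions of both. Charge-dependent updates appear in the energy automata of \'Esik, Fahrenberg, Legay and Quaas~\cite{EFLQ}. For piecewise affine updates with slopes at least one, and without costs, they decide reachability in exponential time. We obtain polynomial time when these updates are right-continuous with closed domains.

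Several of our tools have earlier sources. The cells in Lemma~\ref{lem:gain} follow the treatment of primitive breakpoints in time-dependent shortest paths by Foschini, Hershberger and Suri~\cite{FHS}. Shifting charge between stops until a bound or a breakpoint is met is familiar from refuelling problems~\cite{KMM,Baum}. Lemma~\ref{lem:charge} uses Radzik's analysis of Newton's method~\cite{Rad}.

\section{Preliminaries}

The road network is a directed graph $G=(V,E)$ with $n$ nodes, in which loops and parallel edges are allowed. The battery capacity is scaled to $1$. There are $d\ge1$ cost criteria, such as fuel, time and tolls, and $d$ is a constant throughout. Inequalities between vectors, or between a vector and a number, are meant entrywise.

Every edge $e$ has an \emph{operating region}, a rational polytope $K_e\subseteq[0,1]^2\times\mathbb R_{\ge0}^d$. A point $(x,y,c)\in K_e$ means that the vehicle can enter $e$ with charge $x$ and leave it with charge $y$ at cost $c$. A road with a nonconvex or discontinuous characteristic is a bundle of parallel edges, and a physical charging station is a loop. Charge may be discarded, so we assume
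\begin{equation}\label{eq:discard}
(x,y,c)\in K_e,\quad x\le x'\le1,\quad 0\le y'\le y\quad\Longrightarrow\quad(x',y',c)\in K_e .
\end{equation}
Since $d$ is fixed, a polytope can be closed under this rule in polynomial time. We are also given nodes $s,t$ and rational charges $B_0,B_t\in[0,1]$.

\begin{definition}
A \emph{path} is a sequence of \emph{states} $(v_0,x_0),\dots,(v_k,x_k)$ joined by \emph{steps}. Step $i$ consists of an edge $e_i=(v_{i-1},v_i)$ and a vector $c_i$ with $(x_{i-1},x_i,c_i)\in K_{e_i}$. The path costs $\sum_i c_i$. It is \emph{feasible} if it leads from $(s,B_0)$ to $(t,B_t)$. A \emph{cycle} is a path with between $1$ and $n$ steps that returns to its first node.
\end{definition}

Any $n$ consecutive steps contain a cycle. Our problem is to find a feasible path of cost at most a given budget $C\in\mathbb Q_{\ge0}^d$. Following~\cite{SS}, we call an instance \emph{conservative} if every cycle of cost zero ends with less charge than it began with. This property is only used for Corollary~\ref{cor:fptas}.

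\begin{remark}\label{rem:monotone}
Suppose that additional charge does no harm. That is, whenever a road has an operating point $(x,y,c)$ and $x\le x'\le1$, it also has one $(x',y',c')$ with $y'\ge y$ and $c'\le c$. By induction, every path can then be driven without discarding, at no higher cost and with at least the planned charges.

This applies to the model of~\cite{SS} with continuous piecewise linear consumption functions under their first cycle prevention condition. There, a parameter $\alpha$ trades fuel for charge monotonically, and some value $\alpha^0$ leaves the charge unchanged. If the planned $\alpha$ would overfill the battery, a value between $\alpha^0$ and $\alpha$ fills it exactly and needs no more fuel.
\end{remark}

By adding two nodes and two free edges, we may assume that $s\ne t$, that no edge enters $s$, and that no edge leaves $t$. A path is \emph{ascending} if the successive visits to each node have strictly increasing charges. If $v_j=v_l$ and $x_j\ge x_l$ for some $j<l$, we can delete the steps in between and continue from $(v_j,x_j)$. Repeating this \emph{shortcut} makes a feasible path ascending. It creates no new states, and in the remaining steps it only raises entering charges.

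Until Section~\ref{sec:continuous}, we work with a special case.

\begin{definition}
An instance is \emph{discrete} if every edge $e$ has a fixed cost vector $c_e$, and a step from $x\in[0,1]$ to $y\in[0,1]$ is possible exactly if
\begin{equation}\label{eq:discrete}
x\ge a_e,\qquad y\le b_e,\qquad y\le A_e(x):=\lambda_ex+g_e ,
\end{equation}
where $a_e,b_e\in[0,1]$ and $\lambda_e>0$.
\end{definition}

We delete edges that admit no step, and increase $a_e$ if necessary so that $A_e(a_e)\ge0$. Let $W$ be a walk in $G$. Eliminating the intermediate charges shows that the pairs $(x,y)$ joined by a path along $W$, if there are any, are again described by~\eqref{eq:discrete}. Here $A_W$ is the composition of the affine maps, $\lambda_W$ is its slope, $a_W$ is the largest preimage of one of the $a_e$, and $b_W$ is the smallest image of one of the $b_e$. The highest charge after $W$ is
\[
\varphi_W(x)=\min\{A_W(x),b_W\}\quad\text{for }x\ge a_W .
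\]
We put $\varphi_W(x)=-\infty$ if $W$ cannot be driven from $x$.

Discrete instances have a symmetry. Reverse all edges and replace every step $(x,y)$ by $(1-y,1-x)$. The result is again discrete, and feasible ascending paths correspond to feasible ascending paths of the same cost. We call it the \emph{mirror instance}.

Let $L\ge n$ be the encoding length of the instance, and let $0<\delta\le1/25$ be rational. \emph{Polynomial} means bounded by an explicit polynomial in $L$ and $1/\delta$, whose degree depends only on $d$. A number obtained from input numbers by a formula with $O(H)$ arithmetic operations has $O(HL)$ bits. This applies to $a_W$, $b_W$ and the coefficients of $A_W$ if $W$ has at most $H$ edges.

\section{Cycles in Shortest Paths}\label{sec:cycles}

Consider a node with two loops, which map $x$ to $x+\tau(\frac12-x)$ and to $x+\tau(x-\frac12)$ for a small $\tau>0$. The first gains charge below $\frac12$, the second above $\frac12$. From an empty battery we can approach $\frac12$, but never reach it. From $\frac12+\xi$ we can fill the battery, in roughly $\tau^{-1}\ln(1/\xi)$ rounds. Thus an arbitrarily small error in the charge can change feasibility. Exact computation is no remedy, because the number of bits grows with the number of rounds, which can be exponential.

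To handle such effects, we first measure what one cycle of a given cost can gain. Let $c_{\min}$ be the smallest positive cost entry of an edge. A \emph{level} is a vector whose entries are $0$ or of the form $c_{\min}(1+\delta)^i\le2$ with $i\ge0$. There are polynomially many levels. Every cycle of cost $c\le1$ has a level $\gamma$ with $c\le\gamma\le(1+\delta)c$.

Fix a level $\gamma$ and put $r=\lceil n/\delta\rceil$. Give edge $e$ the weight $\lfloor rc_{e,j}/\gamma_j\rfloor$ in criterion $j$. If $\gamma_j=0$, this weight is $0$ for $c_{e,j}=0$ and $r+1$ otherwise. A \emph{$\gamma$-walk} is a walk with at most $n$ edges and weight at most $r$ in every criterion. Every walk with at most $n$ edges and cost at most $\gamma$ is a $\gamma$-walk, and every $\gamma$-walk costs at most $(1+\delta)\gamma$. The \emph{gain} at node $v$ is
\[
h_{v,\gamma}(x)=\max\{\varphi_W(x)-x:\ W\text{ is a closed $\gamma$-walk at }v\}.
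\]
The empty walk is allowed, so $0\le h_{v,\gamma}\le1$. The gain may have superpolynomially many linear pieces, but it has few convex ones.

\begin{lemma}\label{lem:gain}
For every $v$ and $\gamma$, the interval $[0,1]$ splits into polynomially many intervals, called \emph{cells}, with the following properties.
\begin{enumerate}
\item[(a)] On each cell, $h_{v,\gamma}$ is the maximum of a finite family of affine functions with slopes at least $-1$. Their coefficients and the endpoints of the cells have $O(nL)$ bits.
\item[(b)] Given a rational $x$, we can compute in polynomial time a closed $\gamma$-walk $W$ attaining $h_{v,\gamma}(x)$ such that $\varphi_W(x')-x'$ agrees with one function of the family for all $x'\ge x$ in the cell of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form the acyclic graph whose nodes record a node of $G$, a number of edges up to $n$, and a weight vector in $\{0,\dots,r\}^d$. Its paths from the root $(v,0,0)$ are the $\gamma$-walks from $v$. Let $F_\omega(x)$ be the highest charge at its node $\omega$ when the root is left with charge $x$. Then $F_\omega$ is nondecreasing, and it is the maximum of $\varphi_e\circ F_{\omega'}$ over the arcs $(\omega',\omega)$, where $e$ is the edge underlying the arc.

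As its argument grows, $\varphi_e$ passes through at most three regimes: it is $-\infty$, then $A_e$, then the constant $b_e$. Hence each arc changes its regime at no more than two values of $x$. Each such value has the form $\max\{a_W,A_W^{-1}(y)\}$ for a $\gamma$-walk $W$ and a breakpoint $y$ of $\varphi_e$. Cut $[0,1]$ at all these values, assigning each to the interval on its right.

On a cell, every arc is either absent or applies one fixed nondecreasing affine map. By induction, $F_\omega$ is the maximum of the compositions of these maps along the paths to $\omega$. This proves~(a).

For~(b), evaluate the recursion at $x$ and trace back a walk $W$ all of whose prefixes are optimal. If we start with $x'\ge x$ in the same cell, the charge after a prefix ending in $\omega$ lies between $F_\omega(x)$ and $F_\omega(x')$. Both values are in the same regime of the next arc, so $W$ applies the same affine maps.
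\end{proof}

The zeros of $h_{v,\gamma}$ in a cell form an interval, by convexity. Let $Z_v$ consist of the endpoints of all cells and of all these intervals, for all levels $\gamma$. Add $1-z$ for every point $z$ obtained at $v$ in the same way from the mirror instance. We may also add any numbers listed in the input, which will be useful in Section~\ref{sec:continuous}. The points of $Z_v$ have $O(nL)$ bits. Let $\zeta$ be a polynomial upper bound on $\sum_v|Z_v|$.

\begin{definition}
The \emph{zones} of width $\mu$ at $v$ are the intervals $(z,z+\mu)$, called \emph{upper} zones, and $(z-\mu,z)$, for $z\in Z_v$. A state $(v,x)$ is \emph{$\mu$-critical} if $x$ lies in one of them.
\end{definition}

\begin{lemma}\label{lem:gap}
There is a number $Q_0=2^{O(nL)}$ such that the following holds for $0<\mu\le1$. If $(v,x)$ is not $\mu$-critical and $h_{v,\gamma}(x)>0$, then $h_{v,\gamma}(x)\ge\mu/Q_0$.
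\end{lemma}

\begin{proof}
If $x\in Z_v$, then $h_{v,\gamma}(x)$ is a positive number with $O(nL)$ bits. Otherwise let $z<x<z'$ be the neighbours of $x$ in $Z_v$. Both are at distance at least $\mu$ from $x$. The gain is positive on $(z,z')$ and extends to a continuous piecewise linear function on $[z,z']$.

Take a linear piece containing $x$. Its two end values have $O(nL)$ bits, so each is zero or at least $1/Q_0$. They are not both zero, and a zero can only occur at $z$ or $z'$. Linear interpolation gives the claim.
\end{proof}

We also choose $Q_0$ so large that all nonzero slopes in Lemma~\ref{lem:gain} have absolute value at least $1/Q_0$.

Tiny gains thus occur only in critical states. We now remove these states, one zone at a time. Shortly before it enters an upper zone, a long path passes a cheap cycle. One additional cycle at that point provides the margin that lifts the path over the innermost part of the zone.

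\begin{lemma}\label{lem:clear}
There are a polynomial $T$ and a number $\mu>0$ with $\log(1/\mu)$ polynomial such that the following holds. Every feasible path $P$ of cost at most $1$ can be turned into a feasible path $P'$ without $\mu$-critical states by deleting steps, inserting steps of total cost at most $\delta$, and changing charges. All but at most $T$ steps of $P'$ are steps of $P$ whose entering charge has not decreased and whose leaving charge has not increased.
\end{lemma}

\begin{proof}
Put $\theta_0=\delta/(8\zeta)$ and $H=n\lceil2d/\theta_0\rceil$. In a path of cost at most $2$, any $H$ consecutive steps contain a cycle of cost at most $\theta_0$. Otherwise, $\lceil 2d/\theta_0\rceil$ disjoint cycles would have cost entries summing to more than $2d$.

Call a rational number \emph{short} if its numerator and denominator are at most $Q$ in absolute value. Choose $Q=2^{O(HL)}$ with $Q\ge\max\{2,Q_0\}$ so that the following numbers are short, both in the instance and in its mirror instance:
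\begin{itemize}
\item $B_0$, $B_t$ and all points $z$ of the sets $Z_v$;
\item $a_W$, $b_W$, $\lambda_W$ and $A_W^{-1}(z)$, for all these $z$ and all walks $W$ with at most $H+n$ edges.
\end{itemize}
Different short numbers differ by at least $Q^{-2}$.

We proceed in rounds, starting with an ascending path and the width $\mu=Q^{-4}$. A zone is \emph{occupied} if it contains a state of the current path. Each round replaces $\mu$ by $\mu'=\mu/Q^2$ and decreases the number of occupied zones. It inserts steps of cost at most $4\theta_0$, and it inserts or changes unfavourably at most $H+n$ steps. After at most $2\zeta$ rounds no zone is occupied. The lemma then follows with $T=2\zeta(H+n)$ and the width $Q^{-4-4\zeta}$. In particular, the cost stays below $2$.

To describe a round, we may assume that an upper zone is occupied, by passing to the mirror instance if necessary. Let $(v_i,x_i)$ be the first state in an upper zone, say $v_i=v$ and $z<x_i<z+\mu$ with $z\in Z_v$. Put $\nu=\mu/Q$. If $x_i\ge z+\nu$, then no state at $v$ lies in $(z,z+\mu')$, because the path is ascending, and the round is finished. So assume $x_i<z+\nu$.

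If $i\le H$, put $j=0$. Otherwise let $j$ be the position at which a cycle of cost at most $\theta_0$ starts, within the $H$ steps before position $i$. In both cases $j<i$, since $B_0$ is short. Let $W$ be the walk from position $j$ to position $i$, and let $a=A_W^{-1}(z)$. From $x_i>z$ we obtain $x_j>a$ and $b_W>z$. Since $b_W$ and $z$ are short, $b_W\ge z+\nu$. As $\nu/\lambda_W\le\mu$, the walk $W$ leads to $(v,z+\nu)$ from every charge that is at least $\max\{x_j,a+\mu\}$.

If $x_j\ge a+\mu$, put $W'=W$. Otherwise $a<x_j<a+\mu$. Then $x_j$ is not short, so $j\ne0$. Moreover $a\notin Z_{v_j}$, by the choice of $i$. Hence $x_j$ has distance at least $Q^{-2}-\mu\ge Q^{-2}/2$ from $Z_{v_j}$. Let $\gamma$ be the level of the cycle starting at position $j$. This cycle gains charge, because the path is ascending. Lemma~\ref{lem:gap} gives
\[
h_{v_j,\gamma}(x_j)\ge Q^{-3}/2\ge\mu .
\]
Let $W'$ be a closed $\gamma$-walk attaining this gain, followed by $W$. The inserted walk costs at most $(1+\delta)^2\theta_0\le4\theta_0$.

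In both cases $W'$ has at most $H+n$ edges and leads from $(v_j,x_j)$ to $(v,z+\nu)$. At each of its intermediate nodes, choose the least charge from which the remaining walk $W''$ reaches $z+\nu$. This charge is
\[
\max\{a_{W''},\ A_{W''}^{-1}(z)+\nu/\lambda_{W''}\}.
\]
It is short, or it exceeds a short number by an amount between $\mu'$ and $\mu$. Therefore it is not $\mu'$-critical. The same holds for $z+\nu$.

Let $i'\ge i$ be the last position at $v$ with a charge below $z+\nu$. It is not the final position, since $B_t$ is short. Follow the old path up to position $j$, then $W'$, and then the old path after position $i'$. Finally, apply shortcuts. No state at $v$ lies in $(z,z+\mu')$ any more. All $\mu'$-critical states are old states, so no other zone has become occupied. Only the steps along $W'$ are new or changed unfavourably.
\end{proof}

\section{From Cycles to Charging Stops}\label{sec:stops}

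From now on, $\mu$ is the width from Lemma~\ref{lem:clear}, and $p_0=\mu/Q_0$. A \emph{rate} is a number $p=p_0(1+\delta)^i\le1$ with $i\ge0$. There are polynomially many rates.

A \emph{station} $(v,\gamma,p,I)$ consists of a node, a level, a rate, and a maximal interval $I$ on which $h_{v,\gamma}\ge p$. The set where $h_{v,\gamma}\ge p$ is closed, because each walk gains at least $p$ on a closed interval. By convexity, it meets each cell in at most two intervals. So there are polynomially many stations.

The \emph{marks} at $v$ are the following numbers, as far as they lie in $[0,1]$:
\begin{itemize}
\item $0$, $1$, $B_0$, $B_t$, and $a_e,b_e$ for the edges incident with $v$;
\item the endpoints of the zones of width $\mu$ at $v$;
\item the endpoints of the intervals of the stations at $v$.
\end{itemize}
Let $M$ be a polynomial upper bound on the total number of marks at all nodes, and put $\theta=\delta/(M+d)$. Note that $M$ is fixed before $\theta$.

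\begin{definition}
A \emph{stop} at a station $(v,\gamma,p,I)$ with $\gamma\le2\theta$ leads from $(v,x)$ to $(v,y)$, where $x\le y$ and $x,y\in I$. Its cost is
\[
\frac{y-x}{(1+\delta)^2\,p}\,\gamma .
\]
A \emph{relaxed path} is a sequence of steps and stops from $(s,B_0)$ to $(t,B_t)$ without $\mu$-critical states.
\end{definition}

Stops are priced slightly too low on purpose. Replacing a cycle by a stop will then never increase the cost, and errors cannot accumulate over exponentially many replacements.

\begin{theorem}\label{thm:structure}
If a discrete instance has a feasible path of cost at most $1$, then it has a relaxed path of cost at most $1+\delta$ with at most $M+d$ stops and at most $n(2M+d+2d/\theta)$ steps.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:clear}, there is a relaxed path of cost at most $1+\delta$. Call such a path \emph{minimal} if it minimizes twice the number of steps plus the number of stops.

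\emph{Minimal paths are ascending.} Suppose that $v_j=v_l$ and $x_j\ge x_l$ with $j<l$, and take $l$ maximal for this $j$. There are no stations at $t$, so $l$ is not the final position. If a step follows position $l$, it is also possible from $x_j$. If a stop follows, it ends above $x_j$ by the choice of $l$, and it can start from $x_j$ at no higher cost. In both cases we can delete everything between $j$ and $l$, contradicting minimality.

\emph{There are few stops.} Fix the edges and stations of a minimal path, and regard its charges $x_0,\dots,x_k$ as variables. A charge that is a mark at its node is fixed. Every other charge is confined to the closed interval between its two neighbouring marks. Further, require $x_i\le A_{e_i}(x_{i-1})$ for each step, $x_{i-1}\le x_i$ for each stop, and a total cost of at most $1+\delta$.

These linear constraints define a nonempty polytope. By the choice of the marks, each of its points is a relaxed path, and hence a minimal one. Consider a vertex. It is ascending, so no inequality of a stop is tight and at most $M$ variables are at marks. A vertex has $k+1$ linearly independent tight constraints. Thus
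\[
\#\text{steps}+\#\text{stops}+1\le M+\#\text{steps}+d ,
\]
and there are at most $M+d-1$ stops.

\emph{There are few steps.} The stops divide the path into at most $M+d$ runs of steps. Split each run into blocks of $n$ steps and a remainder of fewer than $n$ steps. In each block choose a cycle, say from $(v,x)$ to $(v,x')$ with cost $c$. Then $x<x'$.

At most $2d/\theta$ of these cycles violate $c\le\theta$. For at most $M$ of them, $[x,x')$ contains a mark at $v$, because these intervals are disjoint for each node. It suffices to show that there are no other cycles.

So let $c\le\theta$, and let $[x,x')$ contain no mark. The level $\gamma$ of the cycle is at most $2\theta$, and $h_{v,\gamma}(x)\ge x'-x>0$. By Lemma~\ref{lem:gap}, there is a rate $p$ with $p\le h_{v,\gamma}(x)\le(1+\delta)p$. Hence $x$ lies in the interval $I$ of a station $(v,\gamma,p,I)$. The right endpoint of $I$ is a mark, so $x'\in I$ as well. The stop from $x$ to $x'$ costs at most $\gamma/(1+\delta)\le c$. Replacing the cycle by this stop contradicts minimality.
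\end{proof}

\section{Complexity Considerations}

Since our problem contains the constrained shortest path problem, finding an optimal path is NP-hard. With charge-dependent consumption, an optimal path may not even have a short description by cycles and multiplicities.

We use the following result on parametric shortest paths~\cite{Car,MS}; see also \cite[Theorem~1]{GR}. There are acyclic graphs with $n$ nodes, two terminals, and affine edge weights $w_e(x)$ with coefficients of $O(\log^3n)$ bits, for which the distance between the terminals has $n^{\Omega(\log n)}$ linear pieces as a function of $x$.

\begin{theorem}\label{thm:many}
There are conservative discrete instances with $d=1$, $O(n)$ nodes and encoding length polynomial in $n$, in which every optimal path contains $n^{\Omega(\log n)}$ different simple cycles.
\end{theorem}

\begin{proof}
Take such a graph with terminals $u,u'$. Negate the weights, and substitute an affine function for $x$ so that all breakpoints lie in $(\frac14,\frac12)$. Add an edge $(u',u)$ of constant weight, so large that every simple cycle $Y$ has weight $w_Y\ge1$ on $[0,1]$. Let $U=2^{\poly(n)}$ bound the sum of the absolute values of all coefficients. For a nonempty family $\mathcal Y$ of simple cycles, put
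\[
\rho_{\mathcal Y}=\max_{Y\in\mathcal Y}w_Y,\qquad
\Phi_{\mathcal Y}(x)=\int_{1/4}^x\frac{dz}{\rho_{\mathcal Y}(z)},\qquad
J_{\mathcal Y}=\Phi_{\mathcal Y}(\tfrac12)\le\tfrac14 .
\]
We omit the index for the family of all simple cycles. The function $\rho$ has $n^{\Omega(\log n)}$ pieces.

A family $\mathcal Y$ with fewer members misses the linear function of some piece. All coefficients and breakpoints have polynomially many bits. So this piece has length at least $2^{-\poly(n)}$, and $\rho-\rho_{\mathcal Y}\ge2^{-\poly(n)}$ on its middle third. Hence $J_{\mathcal Y}\ge J+\Delta$ for some $\Delta=2^{-\poly(n)}\le1$ that does not depend on $\mathcal Y$.

Put $\tau=\Delta/(8U^2)$, and let edge $e$ map $x$ to $x+\tau w_e(x)$. The edge $(u',u)$ costs $1$ and all other edges are free, so the instance is conservative. The task is to get from $(u,\frac14)$ to $(u,\frac12)$ in as few rounds as possible. We may assume that no charge is discarded before the end.

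A round along $Y$ from $x\in[\frac14,\frac12]$ moves the charge by at most $\tau U$. It gains $\tau w_Y(x)$ up to a relative error of $\tau U^2$, and $\rho_{\mathcal Y}$ varies by at most the same relative amount on the interval covered. So a round along $Y\in\mathcal Y$ increases $\Phi_{\mathcal Y}$ by at most $\tau(1+3\tau U^2)$. A round along a cycle maximizing $w_Y(x)$ increases $\Phi$ by at least $\tau(1-2\tau U^2)$.

Consequently, a path using only $\mathcal Y$ needs at least $J_{\mathcal Y}/\tau-U^2$ rounds, whereas $J/\tau+2U^2$ rounds suffice with all cycles. Since $\Delta/\tau>3U^2$, the former is not optimal.
\end{proof}

The battery expanded network of~\cite{SS} has one copy of each node for every charge on a grid. One might hope to use a very fine uniform grid and to search this network implicitly. However, the grid itself makes the problem hard.

\begin{theorem}
Suppose that the charge is rounded down to a multiple of $1/R$ after every edge, where $R$ is given in binary. Then it is coNP-hard to decide whether a discrete instance has a feasible path.
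\end{theorem}

\begin{proof}
Given positive integers $r_i\le m_i$, it is NP-complete to decide whether some integer $x$ satisfies $x\not\equiv r_i\pmod{m_i}$ for all $i$ \cite[Problem AN2]{GJ}. Put $R=2\prod_im_i$ and measure charges in units of $1/R$. For each $i$, attach to a node $v$ a cycle of two edges, with the maps $x\mapsto(x-r_i)/m_i$ and $y\mapsto m_iy+r_i+1$.

With rounding, this cycle maps $x$ to $x+1$ if $x\equiv r_i\pmod{m_i}$, and to at most $x$ otherwise. So we can get from $(v,R/2)$ to $(v,R)$ exactly if every integer in $[R/2,R)$ satisfies one of the congruences.
\end{proof}

\begin{remark}
Neither assumption~\eqref{eq:discard} nor the restriction to one battery can simply be dropped. Without discarding, feasibility contains reachability in bounded one-counter automata with binary constants, which is PSPACE-complete~\cite{FJ}. Two batteries holding $x$ and $1-x$ simulate such a counter even if discarding is allowed, because a discarded amount is never regained.
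\end{remark}

\section{Constructing an FPTAS}\label{sec:fptas}

To turn a stop back into cycles, we use the following \emph{charging move} with a level $\gamma$, a rate $p$ and an integer $k\ge1$. It starts in a state $(v,x)$ and performs at most $k$ rounds. If the current charge $z$ satisfies $h_{v,\gamma}(z)<p$, the move ends. Otherwise it drives a closed $\gamma$-walk from $z$ to exactly $z+p$, discarding any surplus. Its cost is at most the \emph{nominal cost} $(1+\delta)k\gamma$.

Because of the discarding, the final charge has few bits even when $k$ is exponential. The move need not be simulated round by round either.

\begin{lemma}\label{lem:charge}
For rational $x$ and $k$ given in binary, a charging move can be computed in polynomial time, as a list of polynomially many closed walks with multiplicities.
\end{lemma}

\begin{proof}
At the current charge, compute the walk $W$ of Lemma~\ref{lem:gain}(b), and end the move if it gains less than $p$. The charges from which $W$ gains at least $p$ form an interval that can be read off from $a_W,b_W,A_W$. So one division tells us how often $W$ can be repeated. When it fails, we choose a new walk.

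Let $z_1<\dots<z_j$ be the charges in one cell at which a walk is chosen and used. Let $\ell_i$ be the affine function of Lemma~\ref{lem:gain}(b) for $z_i$, minus $p$. Then $\ell_i\le h_{v,\gamma}-p$ on the cell, with equality at $z_i$. Put $u_i=\ell_i(z_i)\ge0$.

For $i<j$ we have $\ell_i(z_{i+1})<0$. Thus $\ell_i$ has a slope $-\sigma_i$ with $1/Q_0\le\sigma_i\le1$, and $z_{i+1}-z_i\ge\max\{p,u_i/\sigma_i\}$. For $i<j-1$,
\[
u_i\ge\ell_{i+1}(z_i)=u_{i+1}+\sigma_{i+1}(z_{i+1}-z_i).
\]
This gives $u_i\ge p/Q_0$ and $u_{i+1}/u_i+\sigma_{i+1}/\sigma_i\le1$. Hence $u_{i+1}\sigma_{i+1}\le u_i\sigma_i/4$. As $p/Q_0^2\le u_i\sigma_i\le1$ for $i<j-1$, we obtain $j=O(\log(Q_0/p))$. There are polynomially many cells.
\end{proof}

We can now state the algorithm. Let $N$ be a polynomial bound on the number of steps and stops in Theorem~\ref{thm:structure}. A \emph{move} is either an edge $e$, which maps $x$ to $\varphi_e(x)$ at nominal cost $c_e$, or a charging move with
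\[
k=\lceil(1+\delta)^i\rceil,\qquad 1\le(1+\delta)^i\le2/p_0 .
\]
There are polynomially many moves. Round their nominal costs up to multiples of $\delta/N$.

We run the Bellman--Ford algorithm for $N$ iterations from $(s,B_0)$. For every iteration, every node and every rounded cost vector of at most $1+11\delta$, a label stores the highest charge found and a pointer to its predecessor. Each label is extended by every applicable move. We succeed if some label at $t$ has a charge of at least $B_t$.

There are polynomially many labels. Each move adds only polynomially many bits to a charge, so all charges are computed exactly in polynomial time. The algorithm needs the numbers $p_0$ and $N$, but it never computes cells, zones or marks. If it succeeds, the pointers give a feasible path of cost at most $1+11\delta$. This path is in \emph{compressed form}: it is a polynomial list of single steps and of cycles, each cycle with a multiplicity and a constant gain per round.

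Suppose that a feasible path of cost at most $1$ exists, and take the relaxed path of Theorem~\ref{thm:structure}. For a stop from $x$ to $y$ at $(v,\gamma,p,I)$, choose one of the available values $k$ with
\[
\frac{y-x}{p}\le k\le(1+\delta)\frac{y-x}{p}+1 .
\]
From any charge that is at least $x$, this charging move ends with a charge of at least $y$. Indeed, it either completes $k$ rounds, or it ends at a charge $z\ge x$ outside $I$, and then $z>y$. Its nominal cost is at most $(1+\delta)^4$ times the cost of the stop, plus $4\theta$. The rounded nominal costs of all moves therefore add up to at most
\[
(1+\delta)^5+4\theta(M+d)+\delta\le1+11\delta .
\]
By induction along the relaxed path, the corresponding labels have at least its charges. So the algorithm succeeds, and we have proved the following.

\begin{theorem}\label{thm:discrete}
For a discrete instance, one can in polynomial time either compute a feasible path of cost at most $1+11\delta$ in compressed form, or correctly report that there is no feasible path of cost at most $1$.
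\end{theorem}

\section{Continuous Control Strategies}\label{sec:continuous}

It remains to treat general operating regions. For an edge $e$ and a cost bound $u\in\mathbb Q_{\ge0}^d$, consider the polygon
\[
K_e(u)=\{(x,y):(x,y,c)\in K_e\text{ for some }c\le u\}.
\]
It can be computed in polynomial time. If it is nonempty, then by~\eqref{eq:discard} it is the region below a concave nondecreasing function on some interval $[a,1]$. It is therefore a union of regions of the form~\eqref{eq:discrete}, one for each piece of positive slope. If the function is a constant $b$, we use the single region with $a_e=a$, $b_e=b$ and $A_e(x)=x+b-a$. We call these regions the \emph{discrete edges of $(e,u)$}.

For $\eta>0$, let $\mathcal D(\eta)$ be the instance consisting of the discrete edges of all pairs $(e,u)$, with cost $u$. Here the entries of $u$ range over $0$ and the numbers $\eta(1+\delta)^i\le2$ with $i\ge0$. Every path of $\mathcal D(\eta)$ is a path of the original instance of no higher cost.

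The converse is delicate, since a path might consist of very many steps with positive costs below $\eta$. Lemma~\ref{lem:clear} helps a second time.

\begin{lemma}\label{lem:discretize}
There is a number $\eta$ with $\log(1/\eta)$ polynomial such that $\mathcal D(\eta)$ has a feasible path of cost at most $1+7\delta$ whenever the original instance has one of cost at most $1$.
\end{lemma}

\begin{proof}
Let $X$ be the set of first coordinates of the vertices of all $K_e$. We first move the path away from $X$.

For an integer $\kappa\ge1$, take the discrete edges of all $(e,u)$ whose entries $u_j$ have the form $2^{-\kappa}(1+\delta)^i\le2$ with $i\ge0$. Give them the \emph{lower cost} $\underline u$, where $\underline u_j=0$ if $u_j=2^{-\kappa}$ and $\underline u_j=u_j/(1+\delta)$ otherwise. Then $u\le(1+\delta)\underline u+2^{-\kappa}$. Assign each step of the given path to the smallest $u$ that bounds its cost. Its lower cost is at most its true cost.

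Apply Lemma~\ref{lem:clear} to this discrete instance, with $X$ added to every $Z_v$. The bound $T$ is polynomial in $L$, $1/\delta$ and $\kappa$. So we can fix a polynomial $\kappa$ with $2^{-\kappa}T\le\delta$. Now read the resulting path in the original instance. By~\eqref{eq:discard}, all but $T$ steps can keep their true costs, and each other step costs at most its bound $u$. The total cost is at most $(1+\delta)^2+\delta\le1+4\delta$. Every charge lies in $X$ or has distance at least $\mu$ from $X$, where $\log(1/\mu)$ is polynomial.

Among all feasible paths with these two properties, take one with the fewest steps, say $k$. Every such path is ascending. As marks at each node we now use $0$, $1$, $B_0$, $B_t$ and those of the numbers $z,z\pm\mu$ with $z\in X$ that lie in $[0,1]$. Let $M'$ be their total number over all nodes.

Fix the edges, and regard the charges $x_i$ and the cost vectors $c_i$ as variables. Confine the charges by the marks as in Theorem~\ref{thm:structure}. Require $(x_{i-1},x_i,c_i)\in K_{e_i}$ and a total cost of at most $1+4\delta$. Take a vertex of this polytope. It is again a path of the same kind, so at most $M'$ of its states are at marks. Let $f_i$ be the dimension of the smallest face of $K_{e_i}$ containing step $i$. Counting independent tight constraints gives
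\[
k+1+kd\le\sum_{i=1}^k(d+2-f_i)+M'+d,\qquad\text{so}\qquad\sum_{i=1}^k(f_i-1)\le M'+d .
\]
At most $M'$ steps start at a mark, and these include all steps with $f_i=0$. Hence at most $2M'+d$ steps have $f_i\ge2$.

Apart from at most $3M'+d$ exceptions, each step thus lies on a segment between two vertices of $K_{e_i}$ and starts at distance at least $\mu$ from $X$. Both vertices then have weight at least $\mu$ in the convex combination. So each cost entry of the step is zero or at least $\mu c^*$, where $c^*$ is the smallest positive cost entry of any vertex.

Put $\eta=\min\{\mu c^*,\delta/(3M'+d)\}$. Rounding the steps up to the costs of $\mathcal D(\eta)$ gives a total of at most $(1+\delta)(1+4\delta)+\delta\le1+7\delta$.
\end{proof}

Now let a budget $C$ and an accuracy $0<\varepsilon\le1$ be given. If $C_j=0$, intersect all regions with $c_j=0$ and set $C_j=1$. Then scale the costs so that all budgets are $1$, and put $\delta=\varepsilon/25$. Apply Theorem~\ref{thm:discrete} to $\mathcal D(\eta)$, with costs divided by $1+7\delta$. Since $(1+7\delta)(1+11\delta)\le1+\varepsilon$, we obtain our main result.

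\begin{theorem}\label{thm:main}
Let $d$ be fixed. Consider any instance with rational polytopes as operating regions in which charge may be discarded, a budget $C\in\mathbb Q_{\ge0}^d$, and $0<\varepsilon\le1$. In time polynomial in the input size and $1/\varepsilon$, one can either compute a feasible path of cost at most $(1+\varepsilon)C$ in compressed form, or correctly report that no feasible path of cost at most $C$ exists.
\end{theorem}

The battery constraints are treated exactly, so the theorem also settles feasibility.

\begin{corollary}\label{cor:feasible}
The existence of a feasible path can be decided in polynomial time. The same holds for reachability in the rational piecewise affine energy automata of~\cite{EFLQ}, if all update functions are right-continuous and have closed domains.
\end{corollary}

\begin{proof}
For the first claim, set all costs to zero and $\varepsilon=1$.

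In an energy automaton with $n$ states, the energy is unbounded. Each update $f$ maps a half-line $[l_f,\infty)$ to nonnegative values and satisfies $f(x')-f(x)\ge x'-x$ for $x'\ge x$. Let $D\ge1$ bound the initial energy and all $l_f$. Then $f(x)\ge x-D$, so the energy $nD$ suffices for every simple path. Capping the energy at $nD$ therefore preserves reachability. After scaling, each right-continuous update is a finite maximum of functions $\varphi_e$.
\end{proof}

\begin{corollary}\label{cor:fptas}
Let $d=1$, and let the instance be conservative or have a constant cost on each operating region. If a feasible path exists, then an optimal one exists. A feasible path of at most $1+\varepsilon$ times the optimal cost can be computed in compressed form in time polynomial in the input size and $1/\varepsilon$.
\end{corollary}

\begin{proof}
The algorithm of Corollary~\ref{cor:feasible} returns a path with at most $2^{\poly(L)}$ steps. This bounds the optimum from above by $2^{\poly(L)}$. We claim that the optimum is attained and is zero or at least $2^{-\poly(L)}$. For constant costs this is clear.

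In a conservative instance, consider the cycles along a given closed walk that lose no charge. Their least cost, if there are any, is the positive optimum of a linear program of polynomial size. Hence it is at least some $\beta=2^{-\poly(L)}$. An ascending path of cost $c$ thus has at most $n(c/\beta+1)$ steps. Only finitely many edge sequences matter, so the optimum is attained. If it is below $\beta$, an ascending optimal path has fewer than $n$ steps, and its cost is again the optimum of a linear program of polynomial size. This proves the claim.

Now apply Theorem~\ref{thm:main} with accuracy $\varepsilon/3$, first to the budget $0$ and then to the increasing powers of $1+\varepsilon/3$ covering this range. The first path found costs at most $(1+\varepsilon/3)^2\le1+\varepsilon$ times the optimum.
\end{proof}

\section{Conclusions and Future Work}

For one battery with piecewise linear behaviour and free discarding, neither charge-dependent consumption nor cycles prevent efficient approximation. The battery bounds can be kept exactly, and a fixed number of criteria, such as fuel and travel time, can be controlled together. Polynomially many repeated cycles suffice for a nearly optimal path, although they do not suffice for an optimal one.

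The degree of our running time is large and grows with $d$, so the algorithm is not meant for an on-board unit. It would be interesting to know how many stations are really needed on road networks. Our analysis also depends on the convexity of the gain on each cell. Smooth concave battery characteristics do not have this property, and we leave open whether they admit a scheme that does not pass through a fine piecewise linear approximation.

\end{document}
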